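# Count, Cut, Certify: Verifiable Gradient Inversion of Arbitrary Batches in an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A malicious federated-learning server can reconstruct a client's records from gradients, and a *verifiable* attack also tells it which reconstructions are right. The certificate of Diana, Xu, Nusser and Neglia (2026) requires the inputs under test to be linearly independent. When they are not, it can accept a false record. Moreover, no function of the batch size bounds the number of rounds of their attack.

We remove both limitations. For the squared loss and cross-entropy, we give a certificate that uses the same two rounds and the same hyperplanes, assumes nothing about the records, and never accepts a mixture. A second certificate covers every differentiable, strictly convex loss. We then recover and certify any batch of $B$ records in $O(1+B/N+\sqrt{B/C})$ rounds, for a $C$-class classifier with $N$ first-layer neurons. The attack measures moments through the softmax and places hyperplanes at Gaussian quadrature nodes.

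We also prove matching lower bounds for randomized attacks. The term $\sqrt{B/C}$ is necessary for ReLU networks of every width and depth. Under the squared loss, the optimal number of rounds is instead $\Theta(B)$.

## 1 Introduction

In federated learning (FL), clients keep their data and send model updates to a server (McMahan et al., 2017). Gradient inversion attacks recover the data from these updates (Zhu et al., 2019; Geiping et al., 2020). They are strongest when the server chooses the model parameters maliciously (Fowl et al., 2022; Boenisch et al., 2023).

Such attacks sometimes return a mixture of several records. With tabular data a mixture looks like a valid record, so the attacker needs a certificate. The attack VGIA of Diana et al. (2026) provides one. It cuts the input space into parallel slices, and their Proposition 4.1 shows that a span test detects when the records of a slice have been isolated, *provided that their inputs are linearly independent*.

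The server is not told whether this hypothesis holds. It fails whenever a slice has more records than features, or three records that differ in a single feature. The proposition also leaves open how long isolation takes. We address both issues:

- **Certificates without independence.** We certify isolation for arbitrary inputs and targets (Proposition 4.1). For the squared loss and cross-entropy, we obtain the exact number of records in a slice with no additional round or hyperplane.
- **A round bound for every batch.** We recover and certify all records in $O(1+B/N+\sqrt{B/C})$ rounds for classification, and all inputs in $O(B)$ rounds for any strictly convex loss (Theorem 4.4). Inputs may be dependent, repeated or arbitrarily close. The same algorithm is faster on well-separated data.
- **Matching lower bounds.** In the worst case, $T$ rounds reveal at most $(C-1)T(T+1)$ inputs under cross-entropy and at most $2T$ under the squared loss, on any ReLU network (Theorem 5.1). We also bound the effects of width and separation (Theorem 5.2).

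## 2 Background and Related Work

In a round of FedSGD, the server sends parameters $\theta$. A client with records $(\mathbf x_j,y_j)_{j=1}^B$ returns the gradient of
$$\mathcal L(\theta)=\frac1B\sum_{j=1}^B\ell\big(F_\theta(\mathbf x_j),y_j\big),$$
where $F_\theta$ is the network and $\ell$ is the loss.

**Optimization-based and generative attacks.** These attacks search for data whose gradient matches the observed one (Zhu et al., 2019; Geiping et al., 2020), sometimes with a generative prior (Jeon et al., 2021). Their output is approximate. For tabular data, Vero et al. (2023) add a heuristic confidence score.

**Analytical attacks.** A neuron activated by a single record reveals that record (Phong et al., 2018). Fowl et al. (2022) isolate records between parallel hyperplanes. The attack CTP (Diana et al., 2025) finds such hyperplanes by repeated subdivision, and VGIA adds a stopping rule. Wen et al. (2022) repeatedly cut at the mean of a feature. They approximately separate the gradients of $n$ records of one class, using $O(n^2)$ queries in the worst case. Single-round methods use tensor decomposition (Wang et al., 2023), low rank and sparsity (Dimitrov et al., 2024), or activation recovery (Gong et al., 2026).

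**Limits on verifiability.** CTP can verify its output only if it knows a lower bound on the gaps between projected inputs. Dimitrov et al. (2024) need a batch smaller than the input dimension. After VGIA, Shariati and Alambardar Meybodi (2026) introduced a single-round peeling attack that checks each candidate by simulating its gradient. Peeling continues only while some neuron isolates a record, and its recovery rates are measured experimentally. The impossibility results we know of concern restricted attacks (Diana et al., 2025) or noisy gradients (Liu et al., 2024). We know of no earlier lower bound on the rounds of an arbitrary malicious server with exact gradients.

**Borrowed ideas.** We take slices from Fowl et al. (2022) and Diana et al. (2025, 2026). Cutting at a mean appears in Wen et al. (2022) and is related to the breakpoint search of Eisner and Severance (1976). Reading counts from gradients is familiar from label inference (Wainakh et al., 2022). The separation property of Gaussian quadrature nodes is classical (Szegő, 1975, Chapter 3). Our main lower bound adapts round elimination from communication complexity (Miltersen et al., 1998).

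## 3 Threat Model

We use the model of Diana et al. (2026). The server chooses all parameters of a given fully connected ReLU network with biases, whose first layer has $N$ neurons. It cannot alter the architecture. In every round the client returns the full-batch gradient on the same records, with the convention $\mathrm{ReLU}'(0)=0$.

The server knows bounds on the features, which we rescale so that $\mathbf x_j\in[0,1]^d$. It also knows $B$, which VGIA's target reconstruction uses as well. It has no auxiliary data and no bound on regression targets. As in the analysis of VGIA, arithmetic is exact. Our server also computes exponentials, logarithms and roots of univariate polynomials.

## 4 Our Attack

### 4.1 Preliminaries

**Slices.** The server draws a Gaussian vector $\mathbf w$ and defines
$$t(\mathbf x)=\frac12+\frac{\mathbf w\cdot\mathbf x}{4\|\mathbf w\|_1},\qquad t_j=t(\mathbf x_j)\in(0,1).$$
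With probability one, distinct inputs have distinct projections. We condition on this event when analyzing our attack.

First-layer neuron $i$, with weights $\mathbf W_i$ and bias $b_i$, is set to compute $(t(\mathbf x)-\tau_i)_+$ for a chosen *threshold* $\tau_i$. For any $\gamma$ and any nonzero $g_i$, the server can make a scalar network output
$$f(t)=\gamma+\sum_i g_i\,(t-\tau_i)_+ .$$
To do so, it passes the sum through one neuron of each later hidden layer, with a bias large enough to keep that neuron active. Writing $\rho(z,y)=\partial\ell(z,y)/\partial z$, we have
$$\frac B{g_i}\Big(\frac{\partial\mathcal L}{\partial b_i},\frac{\partial\mathcal L}{\partial\mathbf W_i}\Big)=\sum_{j:\,t_j>\tau_i}\rho\big(f(t_j),y_j\big)\,(1,\mathbf x_j).$$
Two thresholds $l<u$ define a *slice* $S=(l,u]$, which holds the records with $t_j\in S$. By subtraction the server obtains
$$(\beta_S,\mathbf s_S)=\sum_{j:\,t_j\in S}\rho\big(f(t_j),y_j\big)\,(1,\mathbf x_j).\tag{1}$$
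If all inputs in $S$ are equal and $\beta_S\ne0$, their common value is $\mathbf s_S/\beta_S$.

**Losses.** We call a differentiable loss *strictly convex* if every $\rho(\cdot,y)$ is strictly increasing. We call it *standard* if
$$\rho(z,y)=\psi(z)-v(y)$$
with $\psi$ continuous and strictly increasing. The squared loss $(z-y)^2/2$ is standard. So is cross-entropy, after a rank-one choice of the last layer (Appendix D.1).

**The span test.** VGIA observes $S$ in one round and cuts it into sub-slices in the next. It accepts if the old vector $\mathbf s_S$ lies in the span of the new sub-slice vectors. Diana et al. (2026) assume independent inputs, Lebesgue-null level sets of $\rho(\cdot,y)$, and random last-layer weights. Under these assumptions, they argue that acceptance is almost surely equivalent to each sub-slice holding at most one record. Two limitations remain.

- **False certificates.** Take inputs $(1,a_1),(1,a_2),(1,a_3)$ with $a_1<a_2<a_3$, all with $\rho>0$. Separate the first from the other two. The two sub-slice vectors span $\mathbb R^2$, so the test accepts. It certifies a nonexistent input $(1,a)$ with $a_2<a<a_3$.
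- **Unbounded duration.** Slices are cut on uniform grids. Two sufficiently close inputs therefore stay together for any prescribed number of rounds.

### 4.2 Attack Method

The statements below are proved in Appendix A.

**Verifiable isolation.** Our certificates compare bias gradients across two rounds. The server arranges for all records to move $\beta_S$ in the same direction, which rules out cancellation.

**Proposition 4.1.** *Let a slice $S$ be observed in two rounds with outputs $f$ and $f'$. Mark second-round quantities with a prime, and set $\Gamma_S=\beta'_S-\beta_S$. The records are arbitrary.*

*(a) Let the loss be standard, and put $\kappa=\psi(1)-\psi(0)$. Choose $\eta>0$ such that $|\psi(z)-\psi(e)|\le\kappa/(8B)$ whenever $e\in\{0,1\}$ and $|z-e|\le\eta$. If $|f|\le\eta$ and $|f'-1|\le\eta$ on $S$, then the number $n$ of records in $S$ satisfies*
$$|\Gamma_S/\kappa-n|\le1/4 .$$
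*Suppose that the second round cuts $S$ into sub-slices. If $n$ of them have $\beta'\ne0$, then each of these holds exactly one record and the others are empty. The converse holds with probability one if the second output bias is drawn from a density.*

*(b) Let the loss be strictly convex. Suppose $\beta_S\neq0$, and put $\hat{\mathbf x}=\mathbf s_S/\beta_S$. If $f'(t)=f(t)+\lambda|t-t(\hat{\mathbf x})|$ on $S$ for some $\lambda>0$, then $\Gamma_S=0$ if and only if every input in $S$ equals $\hat{\mathbf x}$.*

Part (a) replaces the span test without changing any hyperplane. The server takes small coefficients $g_i$ and lets $\gamma$ alternate between values near $0$ and near $1$. The order of the two rounds does not matter.

Part (b) needs at most one new threshold, at $t(\hat{\mathbf x})$, and it also certifies repeated inputs. It covers every convex loss allowed by Diana et al. (2026), since a nondecreasing function with null level sets is strictly increasing.

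Some restriction on the loss is necessary once independence is dropped. The loss $\ell(z,y)=yz^2$ with $y=\pm1$ satisfies the level-set condition, but two records with equal inputs and opposite targets cancel in every gradient.

**Cutting at the centroid.** A *probe* is a pair of rounds with the same thresholds and $f'=f+1$. By (1), it gives for every slice
$$(\Gamma_S,\ \mathbf s'_S-\mathbf s_S)=\sum_{j:\,t_j\in S}\omega_j\,(1,\mathbf x_j),\qquad \omega_j=\rho(f(t_j)+1,y_j)-\rho(f(t_j),y_j).\tag{2}$$

**Lemma 4.2.** *For a strictly convex loss, a probed slice $S=(l,u]$ is nonempty if and only if $\Gamma_S>0$. In that case, put $\bar{\mathbf x}_S=(\mathbf s'_S-\mathbf s_S)/\Gamma_S$ and $\mu_S=t(\bar{\mathbf x}_S)$. Either every input in $S$ equals $\bar{\mathbf x}_S$, or both $(l,\mu_S]$ and $(\mu_S,u]$ are nonempty.*

A cut at $\mu_S$ therefore certifies the slice or splits it. However, it may split off only one input.

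**Cutting at quadrature nodes.** For classifiers we can force many splits at once. A suitable last layer turns the softmax into a binomial distribution, so that each round reveals $C-1$ moments of the projected batch.

**Lemma 4.3.** *Consider cross-entropy with $C\ge2$ classes. Let $k\ge1$ be an integer and $R=\lceil4k/(C-1)\rceil$. After $R+1$ nonadaptive rounds, the server can do the following any number of times without further communication. Given some of the distinct inputs with their multiplicities, and with $n\ge1$ distinct inputs remaining, it computes fewer than $2k$ thresholds that divide the remaining inputs into $\min(n,2k)$ nonempty groups.*

The moments are measured once. As records are certified, their contributions are subtracted, and the same measurements yield new cuts.

### 4.3 Final Algorithm

Let $M=\lfloor N/6\rfloor$. For cross-entropy, set $k=\min\{M,\lceil\sqrt{B(C-1)}\rceil\}$ and take $R$ from Lemma 4.3. Starred steps are used only for cross-entropy.

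> **Algorithm 1**
>
> Draw $\mathbf w$. Probe the slice $(0,1]$ and declare it *open*.
>
> For $i=1,2,\dots$, while some slice is open:
>
> 1. (★) If $i=R+1$, run the rounds of Lemma 4.3.
> 2. Let $o$ be the number of open slices. Select $m=\min(o,M)$ of them.
> 3. For each selected $S$, place thresholds at its endpoints, at $\mu_S$, and at the points dividing it into $\lfloor M/m\rfloor+1$ equal parts.
> 4. (★) If $i>R$ and $o<k$, add the thresholds of Lemma 4.3 for the inputs not yet certified.
> 5. Probe, and close each selected $S$. If exactly one of its pieces is nonempty, output $\bar{\mathbf x}_S$ as *certified*. Otherwise, open all its nonempty pieces.

Let $\varepsilon$ be the smallest gap between distinct projections, with $\varepsilon=1$ if all inputs are equal. The algorithm does not know $\varepsilon$. Put
$$\Lambda=\frac{\log(1/\varepsilon)}{\log(2+N/B)}.$$

**Theorem 4.4.** *Let $N\ge6$. For every batch, with probability one, Algorithm 1 outputs exactly the distinct inputs of the batch and then stops. The number of rounds is*
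$$O\Big(1+\frac BN+\min\Big\{\sqrt{B/C},\ \Lambda\Big\}\Big)\quad\text{for cross-entropy,}$$
$$O\Big(1+\frac BN+\min\{B,\ \Lambda\}\Big)\quad\text{for any strictly convex loss,}$$
*with absolute constants. Under cross-entropy, the server also recovers the multiplicity and all labels of each input. Under the squared loss, it recovers the multiplicity and mean target of each input.*

## 5 Evaluation of Optimality

**Setup.** We compare Algorithm 1 with all possible attacks. An attack may be randomized and adaptive, may read the whole gradient, and may perform any Borel computation. After $T$ rounds it outputs a finite list of candidates. It *recovers* an input if that input is on the list, and it need not certify anything.

An attack is in the *linear regime* if, in every round, the activation pattern after the first layer does not depend on the input. This includes VGIA, Algorithm 1, and every attack on a network with one hidden layer.

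### 5.1 Results

**Theorem 5.1.** *Fix a ReLU network of any depth and width, a $T$-round attack, and $\eta>0$. There is a batch of $B$ distinct inputs of which, with probability at least $1-\eta$, the attack recovers at most*

- *$(C-1)\,T(T+1)$ under cross-entropy with $C$ classes;*
- *$2T$ under the squared loss.*

The proof is in Appendix B. It hides most records in a cluster so small that no activation boundary meets it. Each round adds only $2(C-1)$ functions to those the server has summed over the cluster. Giving up one record per function then hides the location of a smaller cluster. Under the squared loss, all these functions are quadratic polynomials, so two records per round suffice.

The next theorem, proved in Appendix C, addresses the other terms of Theorem 4.4.

**Theorem 5.2.**

*(a) Under cross-entropy, an attack in the linear regime that recovers all inputs of every batch with positive probability has $T\ge Bd/(2N(d+C))$.*

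*(b) Under the squared loss, suppose that every model sent changes its activation pattern at no more than $K\ge1$ points of the segment $[0,1]\times\{0\}^{d-1}$. Suppose that the attack recovers all inputs with probability at least $1/2$ whenever they are pairwise at distance at least $\varepsilon$. Then*
$$T+1=\Omega\Big(\min\Big\{B,\ \frac{\log(1/\varepsilon)}{\log(2BK)}\Big\}\Big).$$

In the linear regime one can take $K=N$. Part (b) then matches Theorem 4.4 up to a constant factor when $d=1$ and $N\ge B^2$. The worst-case bounds combine as follows.

**Corollary 5.3.** *Let $N\ge6$. The least number of rounds in which all inputs of every batch can be recovered with probability at least $1/2$ is given below. Algorithm 1 attains each bound, with probability one and with certificates.*

| Loss | Network | Rounds |
|---|---|---|
| Squared | any depth | $\Theta(B)$ |
| Cross-entropy | any depth, $N\ge\sqrt{BC}$ | $\Theta(1+\sqrt{B/C})$ |
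| Cross-entropy | one hidden layer, $C\le d$ | $\Theta(1+B/N+\sqrt{B/C})$ |

## 6 Conclusion and Future Work

Verifiable gradient inversion needs neither independent nor separated inputs. Its worst-case cost depends on the loss: it is linear in $B$ for least squares, and of order $1+\sqrt{B/C}$ for sufficiently wide classifiers.

These results concern exact recovery from exact FedSGD gradients, and we report no experiments. The batches in Theorem 5.1 are extremely clustered. On well-separated data, the term $\Lambda$ governs the cost instead. The count in Proposition 4.1(a) tolerates any error below $\kappa/4$ in $\Gamma_S$, but the moment computation can be badly conditioned. The optimal number of rounds under finite precision, added noise or local training steps remains open.

## Impact Statement

This paper strengthens a known attack in order to measure what an untrusted server can learn. It shows that low dimension, repeated records and closely spaced records do not prevent certified reconstruction. Our lower bounds apply to specially constructed batches and should not be read as privacy guarantees.

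## Appendix A. Proofs for Section 4

### A.1 Proof of Proposition 4.1

(a) The targets cancel in (1), leaving
$$\Gamma_S=\sum_{t_j\in S}\big[\psi(f'(t_j))-\psi(f(t_j))\big].$$
Each term is within $\kappa/(4B)$ of $\kappa$, and there are $n\le B$ terms. This proves the estimate.

A sub-slice with $\beta'\ne0$ is nonempty. If there are $n$ such sub-slices, they hold one record each and exhaust $S$. Conversely, suppose that every sub-slice holds at most one record. A nonempty one has $\beta'=\psi(f'(t_j))-v(y_j)$, which vanishes for at most one value of the output bias. So almost surely all $n$ nonempty sub-slices have $\beta'\ne0$.

(b) We have
$$\Gamma_S=\sum_{t_j\in S}\Big[\rho\big(f(t_j)+\lambda|t_j-t(\hat{\mathbf x})|,\,y_j\big)-\rho\big(f(t_j),y_j\big)\Big].$$
Each term is nonnegative and vanishes exactly when $t_j=t(\hat{\mathbf x})$. If $\Gamma_S=0$, all inputs in $S$ have the same projection, so they equal a single vector $\mathbf x$. Then $\mathbf s_S=\beta_S\mathbf x$, and hence $\mathbf x=\hat{\mathbf x}$. The converse is immediate. ∎

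### A.2 Proof of Lemma 4.2

Strict convexity gives $\omega_j>0$ in (2), which proves the first claim. It also shows that $\bar{\mathbf x}_S$ is an average of the inputs in $S$ with positive weights. If these inputs are equal, they equal $\bar{\mathbf x}_S$. Otherwise their projections are not all equal, and $\mu_S$ lies strictly between the smallest and the largest. ∎

### A.3 Proof of Lemma 4.3

**Measuring moments.** Number the classes $0,\dots,C-1$. Let $n_c$ be the number of records of class $c$, and let $\pi_c$ be the softmax probability of that class. The derivative of $B\mathcal L$ with respect to the $c$-th output bias is $\sum_j\pi_c(t_j)-n_c$. One round with zero logits therefore reveals every $n_c$.

For each $\lambda=1,\dots,R$, the server uses one round with logits
$$z_c=c\,t+c\log\lambda+\log\binom{C-1}{c}.$$
These are realizable with a single threshold at $0$. With $\xi=e^t$, the binomial theorem gives
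$$\pi_c=\binom{C-1}{c}\frac{(\lambda\xi)^c}{(1+\lambda\xi)^{C-1}}.$$
The server thus learns $\sum_jA(\xi_j)/(1+\lambda\xi_j)^{C-1}$ for every polynomial $A$ of degree at most $C-1$.

The polynomial $Q(\xi)=\prod_{\lambda=1}^R(1+\lambda\xi)^{C-1}$ has degree at least $4k$. For $0\le a\le4k-2$, partial fractions give known polynomials $A_{a,\lambda}$ of degree less than $C-1$ such that
$$\frac{\xi^a}{Q(\xi)}=\sum_{\lambda=1}^R\frac{A_{a,\lambda}(\xi)}{(1+\lambda\xi)^{C-1}}.$$
So the server knows $\sum_j\xi_j^a/Q(\xi_j)$. Subtracting the given records leaves the moments $\nu_0,\dots,\nu_{4k-2}$ of
$$\nu=\sum_{j\text{ remaining}}\frac{\delta_{\xi_j}}{Q(\xi_j)},$$
which is a positive measure with exactly $n$ atoms.

**Computing the cuts.** The matrix $(\nu_{a+b})_{0\le a,b<2k}$ is the Gram matrix of $1,\xi,\dots,\xi^{2k-1}$ in $L^2(\nu)$. Its rank is $e=\min(n,2k)$, so the server knows $e$. The first $e$ monomials are independent in $L^2(\nu)$. Gram–Schmidt therefore yields, from the known moments, a monic polynomial $P$ of degree $e-1$ that is orthogonal to all polynomials of lower degree.

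We now use the classical separation argument. List in increasing order the atoms at which $P\neq0$. The list is nonempty because $e-1<n$. Suppose that $P$ changes sign fewer than $e-1$ times along it. Placing one root in each gap where the sign changes gives a polynomial $q$ of degree less than $e-1$ with $Pq>0$ at every listed atom. Then $\int Pq\,d\nu>0$, contradicting orthogonality.

Hence there are $e$ atoms at which $P$ alternates in sign. Each of the $e-1$ open intervals between them contains a root of $P$, and these are all its roots. Their logarithms are the required thresholds. ∎

### A.4 Proof of Theorem 4.4

**Correctness.** An iteration uses at most $3m+M+2k-1\le6M\le N$ thresholds. Spare neurons are kept inactive.

We maintain the following invariant. The open slices are disjoint and nonempty, each has been probed, and together they hold exactly the uncertified inputs. By Lemma 4.2, a selected slice has exactly one nonempty piece if and only if all its inputs equal $\bar{\mathbf x}_S$. So every output is correct and the invariant is preserved. Multiplicities and targets are obtained upon certification, as described in Appendix D.2. In particular, Lemma 4.3 applies in step 4.

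**A potential.** Let $a$ be the number of certified distinct inputs, and set $\Psi=2a+o$. Since $a+o\le B$, we have $\Psi\le2B$. Each selected slice raises $\Psi$ by at least one, whether it is certified or split. The number $I$ of iterations therefore satisfies
$$I\le2B.\tag{3}$$

**Separated inputs.** At most $2B/M$ iterations select $M$ slices. Every other iteration selects all open slices, and divides their maximum length by at least $\lfloor M/m\rfloor+1\ge\max(2,M/B)$. A half-open slice of length at most $\varepsilon$ holds at most one distinct input, so it is certified when next selected. Hence
$$I\le\frac{2B}M+\Big\lceil\frac{\log(1/\varepsilon)}{\log\max(2,M/B)}\Big\rceil+1=O\Big(1+\frac BN+\Lambda\Big).\tag{4}$$

**Cross-entropy.** Consider an iteration $i>R$ that starts with $n$ uncertified distinct inputs. There are three cases.

1. If $o\ge k$, at least $k$ slices are selected, so $\Psi$ rises by at least $k$.
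2. If $o<k$ and $n\ge2k$, all open slices are selected, and step 4 produces at least $2k$ nonempty pieces. Each piece becomes an open slice or a certified input. So $\Psi$ rises by at least $2k-o>k$.
3. If $o<k$ and $n<2k$, step 4 separates all remaining distinct inputs. From then on, every selected slice is certified. If this case occurs a second time, all open slices are selected and the algorithm stops.

The first two cases occur at most $2B/k$ times in total, and the third at most twice. By the choice of $k$ and $R$,
$$I\le R+\frac{2B}k+2\le6\sqrt{\frac B{C-1}}+\frac{2B}M+7.\tag{5}$$

**Rounds.** The initial probe and each iteration's probe take two rounds. The $R+1$ moment rounds are run only if $I\ge R+1$. The total is thus at most $3I+2$, and (3)–(5) prove the theorem. ∎

## Appendix B. Proof of Theorem 5.1

**Reduction to a game.** We use batches with one common, public target $y_0$ and inputs $(t,0,\dots,0)$, where $t$ ranges over a finite set $Z\subset[0,1]$. In this appendix, $t$ denotes the first feature. The functions $\rho_c(\mathbf z)=\partial\ell(\mathbf z,y_0)/\partial z_c$ are real-analytic everywhere. The gradient of one record has the form
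$$G(t)=\sum_c\rho_c(F(t))\,J_c(t),$$
where $F$ is the network output and $J_c=\nabla_\theta F_c$. The activation pattern is constant between finitely many *breakpoints*, and on each such interval $F$ and $J_c$ are affine in $t$. Call any function of this form, with piecewise affine $F$ and $J_c$, a *query*. Its *answer* is $\sum_{t\in Z}G(t)$.

Let $\mathcal F$ be the family of functions $t\mapsto(\alpha t+\alpha')\rho_c(\mathbf at+\mathbf a')$. Both $\mathcal F$ and the class of queries are closed under affine substitutions. On an interval without breakpoints, all coordinates of a query lie in the span of $D$ members of $\mathcal F$. Here $D=2$ for the squared loss. For cross-entropy $D=2(C-1)$, because $\sum_c\rho_c=0$.

Fix an integer $m\ge1$. In the game $(T,r,n)$, the hidden set $Z$ has $n$ points, and the player proceeds as follows:

1. Using only its random coins, it selects at most $r$ members of $\mathcal F$ and is told their sums over $Z$.
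2. It makes $T$ adaptive queries.
3. It outputs a finite list, and *wins* if the list misses fewer than $m$ points of $Z$.

Define
$$V(T,r,n)=\sup_{\text{players}}\ \inf_Z\ \Pr[\text{win}].$$
Every attack gives a player for the game $(T,0,B)$. Players are extended arbitrarily to impossible answers. All selected functions have finitely many real parameters, so the densities and conditional laws below can be chosen jointly measurable in the coins.

We may assume that the selected functions $\Phi=(\phi_1,\dots,\phi_{r'})$, with $r'\le r$, are linearly independent modulo constants. The sums of any others can be computed from theirs and $n$. If $r'=0$, the vector $Y$ below is empty and the claims about its density are not needed.

**Lemma B.1.** *If $U_1,\dots,U_r$ are independent and uniform on $[0,1]$, then $\Sigma(U)=\sum_i\Phi(U_i)$ has a density on $\mathbb R^{r'}$.*

*Proof.* The derivatives $\phi_a'$ are linearly independent, so the vectors $\Phi'(u)$ span $\mathbb R^{r'}$. The analytic function $\det(\phi'_a(u_i))_{a,i\le r'}$ is thus not identically zero, and so it is nonzero almost everywhere. Hence $\Sigma$ is a submersion outside a null set, and preimages of null sets are null. ∎

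**Lemma B.2.** *Let $n\ge r+m$, and let $Z$ consist of $n$ independent uniform points. Every player for $(0,r,n)$ wins with probability zero. In particular, $V(0,r,n)=0$.*

*Proof.* Fix the coins. Split $Z$ into $r$ points $U$ and the remaining points $Z'$. Given $Z'$, the vector $Y$ of sums has a density by Lemma B.1. So $(Y,Z')$ has a joint density. The list is finite and determined by $Y$. By Fubini's theorem, it almost surely contains no point of $Z'$. ∎

**Lemma B.3 (round elimination).** *For $T,n\ge1$,*
$$V(T,r,n+r)\le V(T-1,r+D,n).$$

*Proof.* Let $\mathcal A$ win the game $(T,r,n+r)$ with probability at least $\sigma$ on every set. For $0<\delta<1/2$, define a player $\mathcal A'$ for a hidden $n$-point set $Z$ as follows.

1. Draw the coins $\omega$ of $\mathcal A$. They determine $\Phi$ and the density $h$ of $\Sigma(U)$. Independently draw $p$ uniformly from $[0,1/2]$ and $\Sigma_0$ from $h$.
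2. Give $\mathcal A$ the sums $Y=\Sigma_0+n\Phi(p)$, and obtain its first query $G$. If $G$ has a breakpoint in $[p,p+\delta]$, give up.
3. As initial functions, select $\Phi(p+\delta\,\cdot)$ and $D$ members of $\mathcal F$ spanning the coordinates of $G(p+\delta\,\cdot)$. This choice depends only on coins. Their sums reveal $\Delta=\sum_{z\in Z}\Phi(p+\delta z)$ and $\sum_{z\in Z}G(p+\delta z)$.
4. Draw $U$ from the conditional law of $r$ independent uniform points given $\Sigma(U)=Y-\Delta$. Use a fixed version of this conditional law, defined for all values.
5. Continue $\mathcal A$ on the set $U\cup(p+\delta Z)$. The answer to its first query is already known. Answer each later query $\tilde G$ by asking $\tilde G(p+\delta\,\cdot)$ and adding the contribution of $U$. Map its final list back by $t\mapsto(t-p)/\delta$.

Fix $Z$. We compare this simulation with a *reference run*. There, $\omega$, $p$ and a uniform $U$ are independent, and $\mathcal A$ plays on $U\cup(p+\delta Z)$ with the true sums. This set almost surely has $n+r$ points, so $\mathcal A$ wins the reference run with probability at least $\sigma$.

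Given $(\omega,p)$, the vector $Y$ has density $h(\cdot-\Delta)$ in the reference run and $h(\cdot-n\Phi(p))$ in the simulation. Given $(\omega,p,Y)$, the law of $U$ is the same in both. (For this comparison, define $U$ by step 4 even when $\mathcal A'$ gives up.) Put $L_\omega=\max_{[0,1]}\|\Phi'\|$, so that $\|\Delta-n\Phi(p)\|\le n\delta L_\omega$. The total variation distance between the two laws of $(\omega,p,Y,U)$ is then at most
$$\mathbb E_\omega\ \sup_{\|\mathbf e\|\le n\delta L_\omega}\|h-h(\cdot-\mathbf e)\|_{L^1}.\tag{6}$$
This bound does not depend on $Z$. It tends to zero with $\delta$, by continuity of translations in $L^1$ and dominated convergence.

It remains to bound the probability of giving up. In the simulation, the law of $(\omega,p,Y)$ depends on neither $Z$ nor $\delta$. Given $\omega$, the pair $(Y,p)$ has a joint density, and the finitely many breakpoints of $G$ are determined by $Y$. So $p$ is almost surely not a breakpoint, and the probability of giving up tends to zero with $\delta$.

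If $\mathcal A'$ does not give up and the simulated $\mathcal A$ wins, then $\mathcal A'$ wins. Hence $\mathcal A'$ wins with probability at least $\sigma-o(1)$ as $\delta\to0$, uniformly in $Z$. ∎

**Conclusion.** For cross-entropy, let $m=B-(C-1)T(T+1)=B-DT(T+1)/2$. If $m\le0$, there is nothing to prove. Otherwise, apply Lemma B.3 with $r=0,D,\dots,(T-1)D$, and then Lemma B.2:
$$V(T,0,B)\le V\Big(0,\,TD,\,B-\tfrac{DT(T-1)}2\Big)=V(0,TD,TD+m)=0.$$

For the squared loss, let $m=B-2T$, and again assume $m\ge1$. Members of $\mathcal F$ are polynomials of degree at most two, so $V(T,r,n)\le V(T,2,n)$ for every $r$. The first elimination costs no points and each later one costs two. For $T\ge1$ this gives
$$V(T,0,B)\le V(0,2,m+2)=0.$$
The case $T=0$ is Lemma B.2.

For both losses, every attack therefore has a batch on which it misses at least $m$ inputs with probability at least $1-\eta$. ∎

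## Appendix C. Proof of Theorem 5.2

### C.1 Width

Fix the labels, and regard the inputs as a point $X\in(0,1)^{Bd}$. The first-layer gradient has $N(d+1)$ entries. Let $\mathbf h_j\in\mathbb R^N$ be the first-layer output on record $j$, and let $\mathbf r_j\in\mathbb R^C$ be the gradient of its loss with respect to the logits.

In the linear regime, the input of each later layer is a known affine function of $\mathbf h_j$, and its backpropagated signal is a known linear function of $\mathbf r_j$. The rest of the gradient is therefore determined by the $C(N+1)$ entries of $\sum_j\mathbf r_j\otimes(1,\mathbf h_j)$.

Thus a round amounts to at most $2N(d+C)$ scalar *measurements*. For each measurement, the activation patterns partition the domain into finitely many Borel sets. On each of these sets the measurement agrees with a real-analytic function on $\mathbb R^{Bd}$.

*Claim.* Let a deterministic procedure make $s$ adaptive measurements, and let $E$ be the set of $X$ all of whose inputs it recovers. Then $E$ is null in every analytic submanifold $\mathcal M$ of dimension greater than $s$.

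We argue by induction on $s$. For $s=0$, the set $E$ is finite. For $s\ge1$, we may assume that $\mathcal M$ is connected. Let the first measurement agree with an analytic function $H$ on a piece $A$. Let $E_y$ be the success set of the procedure that continues from the answer $y$, so that
$$E\cap A\cap\{H=y\}\subseteq E_y.$$
If $H$ is constant on $\mathcal M$, the induction hypothesis applies directly. Otherwise, the differential of $H|_{\mathcal M}$ vanishes only on a null set. The rest of $\mathcal M$ is covered by countably many analytic charts in which $H$ is a coordinate. In each chart, the level set $\{H=y\}$ has dimension greater than $s-1$, so $E_y$ is null in it. By Fubini's theorem, $E\cap A$ is null in $\mathcal M$. Taking the union over the pieces proves the claim.

If $2N(d+C)T<Bd$, the claim shows that for each value of the coins the attack fails on almost every $X$. By Fubini's theorem, there is a batch on which it fails with probability one. ∎

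### C.2 Separation

We make Lemma B.3 quantitative. Take $m=1$, allow at most $K$ breakpoints per query, and always give the player the sums of $\Phi(t)=(t,t^2)$. These determine the sum of every member of $\mathcal F$. Let $V_\varepsilon(T,n)$ be the value of this game over $n$-point sets with gaps at least $\varepsilon$. We show that, for $n+2\le B$, $\varepsilon\le1$ and $\delta<1/2$,
$$V_{\delta\varepsilon}(T,n+2)\le V_\varepsilon(T-1,n)+c_0B\sqrt{K\delta},\tag{7}$$
where $c_0$ is an absolute constant. The simulation of Lemma B.3, with $r=2$, has three sources of error.

**Total variation.** If $(a,b)=\Sigma(U)$, then $2b-a^2=(U_1-U_2)^2$. A change of variables gives $h(a,b)=(2b-a^2)^{-1/2}$ on the support of $h$. Up to a null set,
$$\{h>\lambda\}=\big\{0<a<2,\ \ 0<2b-a^2<\min(a^2,(2-a)^2,\lambda^{-2})\big\}.$$
This set has area at most $\lambda^{-2}$. Its boundary consists of at most four parabolic arcs of bounded length. Its symmetric difference with its translate by $\mathbf e$ therefore has area $O(\min(\|\mathbf e\|,\lambda^{-2}))$. Integrating over $\lambda>0$ gives $\|h-h(\cdot-\mathbf e)\|_{L^1}=O(\|\mathbf e\|^{1/2})$. Since $L_\omega\le3$, the bound (6) is $O(\sqrt{B\delta})$.

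**Giving up.** The pair $(Y,p)$ has density $2h(Y-n\Phi(p))$ on $[0,B]^2\times[0,1/2]$. For fixed coins and $Y$, the values of $p$ that cause $\mathcal A'$ to give up have measure at most $K\delta$. Moreover,
$$\Pr[h(\Sigma_0)>\lambda]=\Pr[|U_1-U_2|<1/\lambda]\le2/\lambda .$$
The probability of giving up is thus at most $2/\lambda+2\lambda B^2K\delta$. Choosing $\lambda=(B^2K\delta)^{-1/2}$ gives $4B\sqrt{K\delta}$.

**Loss of separation.** In the reference run, $U\cup(p+\delta Z)$ has gaps at least $\delta\varepsilon$ unless $|U_1-U_2|<\delta$ or some $U_i$ lies in $(p-\delta,p+2\delta)$. This has probability at most $8\delta$.

Adding the three errors proves (7).

Now set $\delta=c_1/(B^4K)$, where the absolute constant $0<c_1<1/2$ satisfies $c_0\sqrt{c_1}\le1/4$. For $3\le n\le B$, a uniform $n$-point set has gaps at least $\delta$ with probability at least $1-B^2\delta>0$. Lemma B.2 then gives $V_\delta(0,n)=0$. If $2T+3\le B$, applying (7) $T$ times yields
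$$V_{\delta^{T+1}}(T,B)\le Tc_0B\sqrt{K\delta}\le1/4 .$$
An attack as in the theorem must therefore have $2T+3>B$ or $\delta^{T+1}<\varepsilon$. Since $\log(1/\delta)=O(\log(2BK))$, the bound follows. ∎

## Appendix D. Technical Details

### D.1 Extension to Multiclass Classification

We use a rank-one last layer, as Diana et al. (2026) do following Fowl et al. (2022). Put $v(c)=(B+1)^c$ for $c=0,\dots,C-1$, and let the $c$-th logit be $v(c)z$, where $z=f(t)$. The cross-entropy becomes
$$\ell(z,y)=\log\sum_ce^{v(c)z}-v(y)z.$$
Its derivative is $\psi(z)-v(y)$, where $\psi(z)$ is the mean of $v(c)$ under the softmax distribution. The derivative of $\psi$ is the corresponding variance, which is positive. So the loss is standard, and (1) applies.

### D.2 Reconstruction of Targets

Let the loss be standard, and let $S$ be certified with input $\mathbf x$. Take $\beta_S$, $\Gamma_S$ and $f$ from the probe that opened $S$, and put $z=f(t(\mathbf x))$. By (1) and (2), the multiplicity $n$ of $\mathbf x$ and its targets satisfy
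$$n=\frac{\Gamma_S}{\psi(z+1)-\psi(z)},\qquad\sum_{j:\,\mathbf x_j=\mathbf x}v(y_j)=n\,\psi(z)-\beta_S .$$

For cross-entropy, the base-$(B+1)$ digits of this sum count the records of each class that have input $\mathbf x$. For the squared loss, $v(y)=y$, so we obtain the target of an unrepeated input and the mean target of a repeated one. No attack can learn more in the latter case, because every squared-loss gradient depends on these records only through $\mathbf x$, $n$ and $\sum y_j$.
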